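\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Goodput Capacity Theorem for MANETs with Outages and Retransmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giovanidis and Sta\'nczak describe the capacity region of a Mobile Ad-hoc NETwork (MANET) with outages and retransmissions by a conservation law for goodputs. We give a short proof of this theorem, for bounded transmission rates and a compact goodput region. Once the random fluctuations are separated from the queue vector, necessity follows by averaging and sufficiency by expanding one square. If the arrivals obey a strong law of large numbers, this shows that goodput backpressure is rate stable on the whole region, boundary included. The same inequality gives strong stability in the interior, for connected networks whose arrivals have bounded second moments and decaying memory. We also revisit the power-price game of the same paper. Its equilibria exist and correspond to the Karush-Kuhn-Tucker (KKT) points of the scheduling problem. However, an example with two Rayleigh links shows that the game need not be supermodular and that its equilibria need not form a lattice.
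\end{abstract}

\begin{IEEEkeywords}
ARQ Protocols, Capacity Region, Backpressure, Distributed Power Control
\end{IEEEkeywords}

\section{Introduction}

Data in a MANET cross several interfering links on the way to their destinations. When a link is in outage, the packet stays in its buffer and is sent again. A basic question is which input rates such a network can carry with stable queues. The answer in \cite[Th.~1]{GS} is that the rates must be supported by a multicommodity flow which respects the link \emph{goodputs}, that is, the expected rates of error-free transmission. We regard this as the main theorem of \cite{GS}, since the utility maximization and scheduling problems studied there are derived from it. For its proof the authors refer to \cite{GSconf} and to the method of \cite{NMR}.

The backpressure policy and its analysis by a quadratic function originate in \cite{TE}. In \cite{NMR} a feasible flow is first turned into a stationary randomized policy, and backpressure is then compared with that policy over frames of several slots. Unreliable links are treated in \cite{NU}, and a detailed account for arrivals with memory is given in \cite{NeelyCap}. Almost sure stability on the boundary of the region takes a further argument. For a fixed randomized policy one can invoke a single-queue theorem \cite[Th.~2]{NeelyCap}. For backpressure, \cite[Th.~3]{NeelyAS} starts from a conditional drift bound and bounded second moments, and passes through a sparse sequence of times. In \cite{DL} only laws of large numbers are assumed, at the cost of fluid limits. Deterministic analyses of max-weight policies include \cite{RB} and \cite{STG}. The latter is the closest in spirit to ours. For fixed routing and finitely many service vectors, it bounds the distance between the queues and a fluid solution by the accumulated arrival fluctuations. This is finer than what we need, and it rests on a sensitivity theorem for subgradient systems.

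After recalling the model in Section II, we prove the capacity theorem and the optimality of backpressure together in Section III. The idea is to add to the queue vector all the fluctuations that will occur before a fixed final slot. One telescoping sum then gives an inequality, valid on every sample path, which covers both the boundary and the interior. No flow has to be realized by a policy, no two policies are compared over a frame, and no fluid limit or subsequence is taken. The only limit theorem in the proof is the strong law for bounded martingale differences. The quadratic function, the max-weight inequality and the averaging in the converse are classical \cite{TE,NMR}, and shifting a state by its accumulated noise is a known device in stochastic approximation \cite{KY}. The simplification comes from combining them. For strong stability under i.i.d.\ arrivals our argument reduces to the usual one-slot drift computation, and we claim no gain in that special case.

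Section IV turns to the game used in \cite{GS} for distributed power control. The description of its equilibria \cite[Th.~5]{GS} and their existence take a few lines. The other assertions of \cite[Th.~4]{GS} are false as stated. We give a counterexample, and prove a substitute result for a variant of the pricing algorithm under hypotheses that cover Rayleigh fading. Theorem numbers and corrections refer to the arXiv version of \cite{GS}.

\section{Model under Study}

The network has $N$ nodes and a set $\mathcal{L}$ of directed links, where link $l$ leads from $b(l)$ to $e(l)$. Data bound for a destination $d\in\mathcal{D}$ form commodity $d$. Every node $n\neq d$ stores this commodity in a buffer $(n,d)$ with backlog $u_n^d(t)$, and we put $u_d^d=0$. The backlogs of all buffers form the vector $u(t)$, with $u(0)$ fixed. Norms are Euclidean, while inequalities and positive parts $[\,\cdot\,]^+$ are taken componentwise.

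In slot $t$ a \emph{policy} selects a power vector $p(t)\in\Pi$, link rates $\mu_l(t)\in\mathcal{M}$, and shares $\mu_l^d(t)\geq0$ with $\sum_d\mu_l^d(t)\leq\mu_l(t)$. The inequality allows a link to carry no data. Delivered data leave the network, so $\mu_l^d(t)=0$ if $b(l)=d$. The decisions may be randomized and may depend on the whole past. Let $\F_t$ be the history up to and including these decisions. The indicator $X_l(t)$ of a successful transmission satisfies
\begin{equation}\label{eq:success}
\mathbb{P}\left(X_l(t)=1\mid\F_t\right)=q_l\left(p(t),\mu_l(t)\right).
\end{equation}
Outages on different links may be dependent. The standard example is Rayleigh fading with path gains $G_{lj}$ and noise power $\sigma^2>0$, where
\begin{equation}\label{eq:rayleigh}
q_l(p,\mu)=\exp\left(-\frac{\sigma^2\gamma}{G_{ll}p_l}\right)\prod_{j\neq l}\left(1+\frac{\gamma G_{lj}p_j}{G_{ll}p_l}\right)^{-1},\qquad \gamma=e^{\mu}-1 .
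\end{equation}
With exogenous arrivals $\alpha_n^d(t)\geq0$, the queues obey \cite[Eq.~(5)]{GS}:
\begin{equation}\label{eq:queue}
u_n^d(t+1)=\Big[u_n^d(t)-\sum_{l:b(l)=n}\mu_l^d(t)X_l(t)\Big]^++\sum_{l:e(l)=n}\mu_l^d(t)X_l(t)+\alpha_n^d(t+1).
\end{equation}
The \emph{maximum goodput} of link $l$ and the \emph{goodput region} are
\begin{equation}\label{eq:goodput}
g_l(p)=\max_{\mu\in\mathcal{M}}\mu\, q_l(p,\mu),\qquad
\Gamma=\mathbf{co}\bigcup_{p\in\Pi}\left\{g:\ 0\leq g_l\leq g_l(p)\ \ \forall l\in\mathcal{L}\right\},
\end{equation}
where $\mathbf{co}$ is the convex hull. As in \cite[Secs.~II, III, V]{GS}, the set $\mathcal{M}\subset\mathbb{R}_+$ is bounded, the maximum in (\ref{eq:goodput}) is attained and $\Gamma$ is compact. This holds, for instance, if $\Pi$ and $\mathcal{M}$ are compact and $\mu q_l(p,\mu)$ is continuous. Section III needs no other property of $q_l$.

Let $x=(x_n^d)$ be the vector of input rates, with zero entries at buffers that are not sources. We use two conditions on the arrivals.
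\begin{itemize}
\item \textbf{A.1} $\ \frac1t\sum_{\tau=1}^t\alpha(\tau)\to x$ almost surely.
\item \textbf{A.2} $\ \sup_t\E\|\alpha(t)\|^2<\infty$, and for every $\eta>0$ there is an integer $K\geq1$ such that, almost surely for all $s$,
\[
\Big\|\,\E\Big[\frac1K\sum_{k=1}^K\alpha(s+k)\,\Big|\,\F_s\Big]-x\Big\|\leq\eta .
\]
\end{itemize}
These are rate convergence conditions of the kind used in \cite{NMR}. Both hold for i.i.d.\ arrivals with mean $x$ and finite variance that are independent of the past. Since \cite{GS} does not fix a notion of stability, we cover three standard ones \cite{NeelyCap}.

\begin{Def}\label{def:stable}
The network is \emph{rate stable} if $u(t)/t\to0$ almost surely. It is \emph{strongly stable} if $\limsup_t\frac1t\sum_{\tau<t}\E\|u(\tau)\|<\infty$. It is \emph{steady state stable} if $\limsup_t\frac1t\sum_{\tau<t}\mathbb{P}(\|u(\tau)\|>V)\to0$ as $V\to\infty$.
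\end{Def}

By Markov's inequality, strong stability implies steady state stability.

\section{Network Capacity Region}

Let $\Phi$ be the set of \emph{goodput flows} $f=(f_l^d)$, defined by the conditions
\begin{itemize}
\item $f_l^d\geq0$, and $f_l^d=0$ if $b(l)=d$;
\item there is a $g\in\Gamma$ with $\sum_df_l^d\leq g_l$ for all $l$.
\end{itemize}
Like $\Gamma$, this set is convex and compact. Write
\[
(Bf)_n^d=\sum_{l:b(l)=n}f_l^d-\sum_{l:e(l)=n}f_l^d\qquad(n\neq d)
\]
for the net outflow from a buffer. The region of \cite[Th.~1]{GS} is the set of input rate vectors\footnote{The printed statement has $e(l)=d$ in place of $b(l)=d$, and does not exclude $n=d$ from the conservation law. These are misprints: either of them forces $x=0$, as one sees by summing the conservation law over $n$.}
\begin{equation}\label{eq:region}
\Lambda=\left\{x\geq0:\ x\leq Bf\ \text{ for some } f\in\Phi\right\}.
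\end{equation}

The \emph{goodput backpressure policy} of \cite{GS} computes in each slot the weights $w_l=\max_d[u_{b(l)}^d-u_{e(l)}^d]^+$. It selects powers that maximize $\sum_lw_lg_l(p)$, and rates that attain the maxima in (\ref{eq:goodput}). If $w_l>0$, link $l$ gives its whole rate to a commodity attaining $w_l$. Otherwise it carries no data. Ties are broken by any measurable rule. The maximizing powers exist, because a linear function on the compact convex hull $\Gamma$ attains its maximum at one of the generating points.

Call link $l$ \emph{usable} if $g_l(p)>0$ for some $p\in\Pi$. Call the network \emph{connected} if every node can reach every destination over usable links. This is automatic in the setting of \cite{GS} with all $N(N-1)$ links, positive power budgets and $q_l$ strictly increasing in $p_l$.

\begin{Theorem}\label{th:capacity}
Suppose that the arrivals satisfy \textbf{A.1}.
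\begin{itemize}
\item[(a)] If $x\notin\Lambda$, there is a $\kappa>0$ such that every policy has $\liminf_t\|u(t)\|/t\geq\kappa$ almost surely. Hence no policy is stable in any sense of Definition \ref{def:stable}.
\item[(b)] If $x\in\Lambda$, goodput backpressure is rate stable.
\item[(c)] If the network is connected, \textbf{A.2} holds and $x\in\rho\Lambda$ for some $0\leq\rho<1$, goodput backpressure is strongly stable. This covers all interior points of $\Lambda$.
\end{itemize}
Thus $\Lambda$ is exactly the set of input rates at which the network can be made rate stable.
\end{Theorem}

\begin{IEEEproof}
For any policy, let $\tilde f_l^d(t)=\mu_l^d(t)X_l(t)$ be the realized flow, and let $f(t)=\E[\tilde f(t)\mid\F_t]$. By (\ref{eq:success}) we have $\sum_df_l^d(t)\leq g_l(p(t))$, so $f(t)\in\Phi$. Let $r_n^d(t)=[\sum_{l:b(l)=n}\tilde f_l^d(t)-u_n^d(t)]^+$ be the unused service. Then (\ref{eq:queue}) reads
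\begin{equation}\label{eq:split}
u(t+1)=u(t)+\underbrace{x-Bf(t)+r(t)}_{v(t)}+\underbrace{\alpha(t+1)-x+B\big(f(t)-\tilde f(t)\big)}_{z(t)} .
\end{equation}
The rates are bounded, and $r_n^d(t)=0$ whenever $u_n^d(t)\geq N\sup\mathcal{M}$. Hence there is a constant $c$ with
\begin{equation}\label{eq:bounds}
\|v(t)\|\leq c,\qquad\langle u(t),r(t)\rangle\leq c\qquad\text{for all }t.
\end{equation}
Put $Z(s,t)=\sum_{\tau=s}^{t-1}z(\tau)$. The time averages of a uniformly bounded martingale difference sequence tend to zero almost surely (see, e.g., \cite[Th.~4]{NeelyAS}). Applying this to $f(t)-\tilde f(t)$ and using \textbf{A.1}, we obtain
\begin{equation}\label{eq:lln}
Z(0,t)=o(t)\quad\text{almost surely.}
\end{equation}

\emph{Necessity.} The average $\bar f$ of $f(0),\ldots,f(t-1)$ lies in $\Phi$. Summing (\ref{eq:split}) and dropping the non-negative terms $u(0)$ and $r(\tau)$ gives $u(t)-Z(0,t)\geq t\,(x-B\bar f)$. Therefore
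\[
\|u(t)-Z(0,t)\|\geq\kappa t,\qquad\kappa:=\min_{f\in\Phi}\big\|[x-Bf]^+\big\| .
\]
The minimum is attained, so $\kappa>0$ when $x\notin\Lambda$. Now (\ref{eq:lln}) gives the growth bound in (a). In particular $\mathbb{P}(\|u(t)\|>V)\to1$ for every $V$, and all three kinds of stability fail.

\emph{Sufficiency.} Suppose that some $f\in\Phi$ has $Bf\geq x+\epsilon\mathbf{1}$, where $\epsilon\geq0$ and $\mathbf{1}$ is the all-ones vector. Under goodput backpressure,
\[
\langle u(t),Bf\rangle=\sum_{l,d}f_l^d\big(u_{b(l)}^d(t)-u_{e(l)}^d(t)\big)\leq\max_{g\in\Gamma}\sum_lw_lg_l=\langle u(t),Bf(t)\rangle .
\]
Together with (\ref{eq:bounds}) and $\langle u(t),\mathbf{1}\rangle\geq\|u(t)\|$, this yields
\begin{equation}\label{eq:inward}
\langle u(t),v(t)\rangle\leq c-\epsilon\|u(t)\| .
\end{equation}
Fix a final slot $t$, and for $\tau\leq t$ set
\[
y(\tau)=u(\tau)+Z(\tau,t).
\]
Then $y(t)=u(t)$, and $y(\tau+1)=y(\tau)+v(\tau)$ by (\ref{eq:split}). Hence
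\[
\|y(\tau+1)\|^2-\|y(\tau)\|^2=2\langle u(\tau),v(\tau)\rangle+2\langle Z(\tau,t),v(\tau)\rangle+\|v(\tau)\|^2 .
\]
Insert (\ref{eq:bounds}) and (\ref{eq:inward}), and sum over $s\leq\tau<t$. With $C=2c+c^2$ we obtain, on every sample path,
\begin{equation}\label{eq:key}
\|u(t)\|^2+2\epsilon\sum_{\tau=s}^{t-1}\|u(\tau)\|\ \leq\ \|u(s)+Z(s,t)\|^2+C\sum_{\tau=s}^{t-1}\big(1+\|Z(\tau,t)\|\big).
\end{equation}
For $x\in\Lambda$ take $\epsilon=0$ and $s=0$. By (\ref{eq:lln}), $\max_{\tau\leq t}\|Z(\tau,t)\|\leq2\max_{\tau\leq t}\|Z(0,\tau)\|=o(t)$ almost surely. The right side of (\ref{eq:key}) is therefore $o(t^2)$, which proves (b). Part (c) follows by taking expectations in (\ref{eq:key}), as shown in Appendix A.
\end{IEEEproof}

For connected networks under \textbf{A.2}, parts (a) and (c) show that $\Lambda$ is also the closure of the set of rates that admit strong, or steady state, stability. The closure is needed. Take a single link with one power level, rate $1$, success probability $q\in(0,1)$ and constant arrivals $q$. Every policy has $u(t)\geq[\sum_{\tau<t}(q-X(\tau))]^+$ with i.i.d.\ $X(\tau)$, and the mean of the right side grows like $\sqrt t$.

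\begin{Rem}
A network that is not connected has the same description. Call buffer $(n,d)$ \emph{dead} if no usable path leads from $n$ to $d$. No flow in $\Phi$ leaves the set of dead buffers. Summing $x\leq Bf$ over this set then shows that $x$ vanishes on it and that no flow enters it. Hence $\Lambda$ is unchanged if we forbid all pairs $(l,d)$ with a dead endpoint, both in $\Phi$ and in the weights $w_l$. If no traffic is injected at dead buffers, they can be deleted, and the proof of (c) applies word for word to this restricted policy.
\end{Rem}

\begin{Rem}
In the variation of \cite[Sec.~III]{GS}, an erroneous packet on link $l$ is dropped, independently, with probability $1-\delta_l$. This is modelled by replacing $X_l$ in (\ref{eq:queue}) with an indicator of conditional mean $1-\delta_l(1-q_l)$. Theorem \ref{th:capacity}, applied to this success function under the same regularity conditions, gives the regions stated there.
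\end{Rem}

\section{The Scheduling Problem}

\subsection{Optimality Conditions and Equilibria}

Backpressure has to maximize a weighted sum of goodputs in every slot. In \cite[Sec.~VI]{GS} each transmitter $n$ is restricted to one link and a fixed rate. With $a_n=w_n\mu_n\geq0$, the problem becomes
\begin{equation}\label{eq:sched}
\text{maximize }\ W(p)=\sum_na_nq_n(p)\quad\text{over }\ p_n\in[P_n^{\min},P_n^{\max}],\quad P_n^{\min}>0 .
\end{equation}
As in \cite{GS}, we now assume that each $q_n$ is positive, continuously differentiable, log-concave in $p_n$ and non-increasing in the other powers. Writing $\partial_n$ for $\partial/\partial p_n$, the KKT conditions of (\ref{eq:sched}) are equivalent to
\begin{equation}\label{eq:kkt}
(p_n'-p_n)\,\partial_nW(p)\leq0\quad\text{for all $n$ and all }p_n'\in[P_n^{\min},P_n^{\max}].
\end{equation}

The game of \cite{GS}, modelled on \cite{HBH}, uses the price functions $\hat\pi_{m,n}(p)=a_m\partial_nq_m(p)/q_n(p)$ for $m\neq n$. The \emph{price player} $(m,n)$ chooses $\pi_{m,n}\in[\min_p\hat\pi_{m,n}(p),0]$ and earns $-(\pi_{m,n}-\hat\pi_{m,n}(p))^2$. The \emph{power player} $n$ chooses $p_n$ and earns
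\[
J_n(p,\pi)=a_n\log q_n(p)+p_n\sum_{m\neq n}\pi_{m,n}.
\]

\begin{Theorem}\label{th:kkt}
Under these assumptions, $(p,\pi)$ is a Nash equilibrium if and only if $\pi=\hat\pi(p)$ and $p$ satisfies (\ref{eq:kkt}). At least one equilibrium exists.
\end{Theorem}

\begin{IEEEproof}
The only best response of the price players is $\pi=\hat\pi(p)$. At these prices $\partial_nJ_n=\partial_nW/q_n$. Since $J_n$ is concave in $p_n$ and $q_n>0$, condition (\ref{eq:kkt}) says exactly that every $p_n$ is a best response. A maximizer of $W$ on the compact feasible set satisfies (\ref{eq:kkt}).
\end{IEEEproof}

The equivalence is \cite[Th.~5]{GS}, and its proof condenses the one given there. Existence is obtained in \cite{GS} from the theory of supermodular games, which the last sentence of the proof replaces.

\subsection{Failure of Supermodularity}

Theorem 4 of \cite{GS} also asserts that the game is supermodular in the componentwise order, and that its equilibria form a complete lattice with a least and a greatest element. Supermodularity requires every payoff to have increasing differences between the player's own strategy and each other strategy. The proof in \cite{GS} checks this for the power players only.

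\begin{Theorem}\label{th:counter}
Consider two links with the Rayleigh success function (\ref{eq:rayleigh}), with all path gains equal to $1$, $\sigma^2=\gamma=a_1=a_2=1$, and powers in $[\frac13,1]$. In the componentwise order the game is not supermodular, its equilibria do not form a lattice, and there is neither a least nor a greatest equilibrium.
\end{Theorem}

\begin{IEEEproof}
The calculation is given in Appendix B.
\end{IEEEproof}

These path gains are those of the network with two transmitters and one receiver in \cite[Fig.~4]{GS}.

\subsection{The Scheduling Algorithm}

Supermodularity serves in \cite{GS} to justify a best response algorithm. If the prices are refreshed before every single power update, the ascent argument known from interference pricing \cite{SBH} can be used instead.

\begin{Theorem}\label{th:ascent}
In addition to the assumptions of Theorem \ref{th:kkt}, suppose for every $n$ that $a_n>0$, that $\log q_n$ is strictly concave in $p_n$, and that $q_m$ is convex in $p_n$ for $m\neq n$. Let the nodes take turns cyclically, each playing its best response to the current powers $p$ and prices $\hat\pi(p)$. Then $W$ never decreases, and every limit point of the power vectors at the ends of the rounds satisfies (\ref{eq:kkt}).
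\end{Theorem}

\begin{IEEEproof}
The argument is given in Appendix C.
\end{IEEEproof}

The Rayleigh function (\ref{eq:rayleigh}) with positive rates has the required concavity and convexity. The algorithm in \cite[Table~I]{GS} refreshes the prices only once per round. We neither prove nor disprove its convergence.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:capacity}(c)}

By convexity, $\Gamma$ contains a vector that is positive on all usable links. Send $\theta$ units of flow from every buffer $(n,d)$ to $d$ along a simple usable path. For small $\theta>0$ the total flow $h$ lies in $\Phi$, and $Bh=\theta\mathbf{1}$. Choose $f'\in\Phi$ with $x\leq\rho Bf'$. Then $f=\rho f'+(1-\rho)h\in\Phi$ has $Bf\geq x+\epsilon\mathbf{1}$ with $\epsilon=(1-\rho)\theta>0$, so (\ref{eq:key}) holds with this $\epsilon$.

Take $K$ from \textbf{A.2} for $\eta=\epsilon/2$, and let $t=s+K$. Below, $O(1)$ denotes a bound independent of $s$. For $s\leq\tau\leq t$, the vectors $Z(\tau,t)$ and $u(\tau)-u(s)$ are sums of at most $K$ terms with bounded second moments, so their second moments are $O(1)$. The outage terms in $z$ have zero conditional mean, and so $\|\E[Z(s,t)\mid\F_s]\|\leq\epsilon K/2$. Since $u(s)$ is $\F_s$-measurable,
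\begin{align*}
\E\|u(s)+Z(s,t)\|^2&\leq\E\|u(s)\|^2+\epsilon K\,\E\|u(s)\|+O(1)\\
&\leq\E\|u(s)\|^2+\epsilon\sum_{\tau=s}^{t-1}\E\|u(\tau)\|+O(1).
\end{align*}
The expectation of (\ref{eq:key}) now gives
\[
\epsilon\sum_{\tau=s}^{s+K-1}\E\|u(\tau)\|\leq\E\|u(s)\|^2-\E\|u(s+K)\|^2+O(1).
\]
Summing over $s=0,K,\ldots,(j-1)K$ yields $\sum_{\tau<jK}\E\|u(\tau)\|=O(j)$, which is strong stability.

\subsection{Proof of Theorem \ref{th:counter}}

Here $q_n(p)=p_ne^{-1/p_n}/(p_1+p_2)$. Thus $W$ is a weighted mean of $e^{-1/p_1}$ and $e^{-1/p_2}$, and
\[
(p_1+p_2)\,\partial_nW=\left(1+1/p_n\right)e^{-1/p_n}-W .
\]
It follows that $\partial_nW>0$ whenever $p_n=\max(p_1,p_2)$. By Theorem \ref{th:kkt}, the powers $(1,1)$ give an equilibrium and the powers $(\frac13,\frac13)$ do not.

At $(1,\frac13)$ we have $W>\frac34e^{-1}>4e^{-3}$, so $\partial_2W<0<\partial_1W$. Hence $(1,\frac13)$ gives an equilibrium, and by symmetry so does $(\frac13,1)$. An equilibrium below both would have powers $(\frac13,\frac13)$. Therefore the equilibria have no least element and do not form a lattice.

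A greatest equilibrium would have powers $(1,1)$. But $\hat\pi_{2,1}=-q_2/((p_1+p_2)q_1)$ satisfies
\[
\hat\pi_{2,1}(1,1)=-\tfrac12<-\tfrac14e^{-2}=\hat\pi_{2,1}(1,\tfrac13),
\]
so the equilibrium at $(1,1)$ does not dominate the one at $(1,\frac13)$. Finally, the payoff of the price player $(2,1)$ has the cross term $2\pi_{2,1}\hat\pi_{2,1}(p)$. It has increasing differences in $(\pi_{2,1},p_2)$ only if $\hat\pi_{2,1}$ is non-decreasing in $p_2$, which the last display rules out.

\subsection{Proof of Theorem \ref{th:ascent}}

Let $p'$ differ from $p$ only in coordinate $n$, and let $\pi=\hat\pi(p)$. Apply $\xi-1\geq\log\xi$ to $\xi=q_n(p')/q_n(p)$, and bound each $q_m$ with $m\neq n$ from below by its tangent in $p_n$. This gives
\[
W(p')-W(p)\geq q_n(p)\left[J_n(p',\pi)-J_n(p,\pi)\right].
\]
By strict concavity the best response is unique, so every update that changes $p$ strictly increases $W$. As the unique maximizer of a jointly continuous function on a fixed compact interval, the best response is also continuous in $p$.

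One round is therefore a continuous map $T$. By Theorem \ref{th:kkt}, $W(Tp)>W(p)$ unless $p$ satisfies (\ref{eq:kkt}). The values $W(T^kp)$ are non-decreasing and bounded, so they converge. At a limit point $p^*$ of the sequence $T^kp$, continuity gives $W(Tp^*)=W(p^*)$. Hence $p^*$ satisfies (\ref{eq:kkt}).

\end{document}
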